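# Minimax Rates for Locally Private Federated Learning with Model Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with model splitting, each client perturbs and shares a public submodel, while a private submodel stays on the device without noise. We determine the best accuracy of this design when individual records must be protected from the server. Consider $N$ clients with $m$ records each, jointly convex losses, and public and private dimensions $d_p$ and $d_\alpha$. Without a private submodel, the optimal cost of $(\epsilon,\delta)$-privacy is $\rho=\sqrt{d_p/N}/(m\epsilon)$. We prove that for $d_\alpha\ge d_p\ge Cm^3$ the minimax excess population risk is $m^{-1/2}+\rho^{1/2}$ for Lipschitz losses and $m^{-1/2}+\rho^{2/3}$ for smooth losses. We also determine the empirical rates. For strongly convex objectives and many clients, the private submodel multiplies the optimal risk by the condition number, capped at $m^2$. The bounds match up to factors logarithmic in $1/\delta$. The lower bounds hold for all interactive protocols, with any client participation and data subsampling. One algorithm with random check-ins attains them.

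## I. Introduction

Federated learning trains a model on data held by many clients under the coordination of a parameter server (PS). If the PS is not trusted, each client must make its own messages differentially private (DP). The noise this requires grows with the dimension of the shared model, which suggests sharing only part of it.

Li, Wang, Tian, Wang and Su [1] develop this idea in their MS-PAFL framework. A client keeps a private submodel unperturbed, adds Gaussian noise to a public submodel, and uses random participation and data subsampling to amplify privacy. They charge the privacy budget to the public submodel alone, while noting that the private one might leak indirectly through repeated interaction.

The hope behind this design is that a parameter which is never sent has no privacy cost. A split model could then be learned at the rate of its public part. We show that no protocol achieves this, even for smooth convex losses, and we find the optimal rates.

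The obstruction is that the private submodel can act as a lever. One record pushes on it with force $1/m$, and the coupling passes this force to the public submodel with a large gain. If each client is coupled to a different small part of the public submodel, the coupling barely constrains the averaged problem. A client could confine its noise to that part if it could tell the PS which part it is. We construct losses for which privacy forbids this.

### A. Related works

*1) Private FL without a trusted server.* For a fully shared convex model, the optimal privacy cost is $\rho$ up to logarithms, and $\rho^2/\mu$ under $\mu$-strong convexity [2], [3]. Protecting a client's whole dataset is the classical local model [4], where the cost is $m\rho$. These results have no private submodel.

*2) Private personalization.* Bietti et al. [5] study the jointly convex split model used here, and Jain et al. [6] study shared linear representations. Both protect whole clients and trust the aggregator. Clipping a client's upload then controls everything its private submodel can contribute, so the lever plays no role. Liu et al. [7] study personalization under record-level privacy, with local training that is itself private.

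*3) Hidden inner variables.* In private bilevel optimization [8], [9], a trusted curator faces a strongly convex inner problem. Lowy and Liu [9] solve the inner problem without noise and perturb the outer gradient. Our algorithm uses this idea, together with local refitting [10], Moreau smoothing [11] and random check-ins [12].

*4) Lower-bound techniques.* We build on fingerprinting [13], its Beta-prior version [14], the score attack [15] and federated Fisher-information bounds [16]. The new ingredients are the two hard families and a second fingerprinting step, which shows that the transcript cannot align with a client's coupling.

To our knowledge, the minimax risk of split models under record-level privacy with an untrusted PS had not been determined.

### B. Contributions

- **Minimax rates:** We characterize the empirical and population risks of high-dimensional split models for every smoothness parameter $\beta\in[1,\infty]$ (Theorem 2). Until it reaches $1/m$, the privacy cost decays as $N^{-1/4}$ for Lipschitz losses and as $N^{-1/3}$ for smooth losses, instead of $N^{-1/2}$.
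- **Strong convexity:** With enough clients, the price of the private submodel is the capped condition number. No relation between $d_p$ and $m$ is needed (Theorem 3).
- **Small private submodels:** With many clients and $d_p\ge m^2$, just $O(\log d_p)$ private parameters remove the entire advantage of record-level over client-level privacy (Corollary 1).

**Synopsis:** Table I lists the notation. Section II gives the preliminaries, Section III the algorithm, and Section IV the minimax analysis. Section V concludes. The longer proofs are in the appendices.

**Table I: Notations**

| Notation | Description |
|---|---|
| $N$, $m$ | Number of clients; records per client |
| $d=d_p$, $d_\alpha$ | Public and private dimensions |
| $w$, $v_i$ | Public submodel; private submodel of client $i$ |
| $T$, $p$ | Number of rounds; check-in probability |
| $\nu=\sqrt{d/N}/\epsilon$ | Client-level rate |
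| $\rho=\nu/m$ | Record-level rate without a private submodel |
| $\ell$ | $\ln(2/\delta)$ |
| $\lVert X\rVert_{L^q}$ | $(\mathbb E\lVert X\rVert^q)^{1/q}$, with the Euclidean or Frobenius norm |
| $c$, $C$ | Positive universal constants, which may change between lines |

## II. Preliminaries

### A. Preliminaries of FL with Model Splitting

Client $i$ holds $\mathcal D_i=(z_{i,1},\dots,z_{i,m})$. For every record $z$, the loss $f(w,v;z)$ is jointly convex, $1$-Lipschitz and $\beta$-smooth on $\mathbb R^{d}\times\mathbb R^{d_\alpha}$. The value $\beta=\infty$ means that no smoothness is assumed. Except in Section IV-C, $w$ and each $v_i$ range over Euclidean unit balls. Define
$$F_i(w,v)=\frac1m\sum_{r=1}^m f(w,v;z_{i,r}),\qquad G(w)=\frac1N\sum_{i=1}^N\min_v F_i(w,v).$$
The *excess empirical risk* of an output $\hat w$ is $\mathbb E\,G(\hat w)-\min G$.

In the population setting, the records of client $i$ are i.i.d. from its own distribution, with expected loss $L_i$. The client computes $\hat v_i$ from its data and the transcript, and does not release it. The *excess population risk* is
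$$\mathbb E\,\frac1N\sum_iL_i(\hat w,\hat v_i)-\min_{w,v_1,\dots,v_N}\frac1N\sum_iL_i(w,v_i).$$

### B. Preliminaries of DP

In a *protocol*, the PS and the clients post finitely many messages. Each message depends on the earlier messages and on its sender's own data and random coins. The output $\hat w$ is part of the transcript $Y$. Clients may keep any internal state, subsample their data and decide at random whether to participate.

**Definition 1** ($(\epsilon,\delta)$-LDP). A protocol is record-level locally DP (LDP) if $\mathbb P[Y\in\mathcal O]\le e^\epsilon\,\mathbb P[Y'\in\mathcal O]+\delta$ for all measurable $\mathcal O$, whenever $Y$ and $Y'$ are transcripts on inputs that differ in one record of one client.

Throughout, we assume $d\ge2$ and
$$0<\epsilon\le1,\qquad 0<\delta\le(\epsilon/d)^4.\tag{1}$$
Let $R_{\rm emp}$ and $R_{\rm pop}$ denote the worst-case excess risks of the best LDP protocol, maximized over the losses above. The protocol knows the loss.

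### C. Correlation Bounds for Private Transcripts

The following are versions of standard tools [13]–[16]. We prove them in Appendix A.

**Lemma 1.** *Let $Y$ be the transcript of an LDP protocol, and let all records be independent given a random variable $Z$. Let $S$ be a function of $Z$ and one record, with $\mathbb E[S|Z]=0$ and $\mathbb E[SS^\top|Z]\preceq\kappa^2I$. Then every $\Psi=\Psi(Y,Z)$ satisfies*
$$\mathbb E\langle\Psi,S\rangle\le2\epsilon\kappa\,\mathbb E\|\Psi\|+2\sqrt\delta\,\|\Psi\|_{L^4}\|S\|_{L^4}.$$

**Lemma 2.** *Suppose that, given $\theta$, the local variables of different clients (records, coins and any latent variables) are independent. Let $S_i$ be a function of $\theta$ and the local variables of client $i$, with $\mathbb E[S_i|\theta]=0$. Put $U_i=\mathbb E[S_i|Y,\theta]$. Then*
$$\mathbb E\Big\langle\hat w,\sum_iS_i\Big\rangle\le\|\hat w\|_{L^2}\Big(\sum_i\mathbb E\|U_i\|^2\Big)^{1/2}.$$

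## III. Split Learning with Regularized Local Refitting

### A. Local Refitting and Its Sensitivity

Fix a finite $\beta'\le\beta$ and $\lambda\ge0$. If $\beta'<\beta$, replace each loss by its Moreau envelope in $(w,v)$ with smoothness $\beta'$. The envelope is convex and $1$-Lipschitz, and lies between $f-1/(2\beta')$ and $f$. Let $\tilde F_i$ be the resulting empirical loss, and put
$$H(w;\mathcal D_i)=\min_v\Big\{\tilde F_i(w,v)+\frac\lambda2\|v\|^2\Big\},\tag{2}$$
with a minimizer $v_i(w)$. In $w$, the function $H$ is convex, $1$-Lipschitz and $\beta'$-smooth. Its gradient is $\nabla_w\tilde F_i(w,v_i(w))$.

**Lemma 3.** *Replacing one record changes $\nabla H(w;\mathcal D_i)$ by at most*
$$\Gamma=\min\Big\{2,\ \ \frac2m+\frac1m\sqrt{\frac{\beta'}{\lambda}},\ \ \frac2m+2\sqrt{\frac{\beta'}{m}}\Big\}.$$
*The first two bounds also hold when $v$ is unconstrained and $\lambda>0$.*

*Proof:* Let $\tilde F,\tilde F'$ be the two losses and $v,v'$ the two minimizers, and put $e=\|v-v'\|$. We have $\|\nabla\tilde F-\nabla\tilde F'\|\le2/m$ everywhere. Cocoercivity and the two optimality conditions give
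$$\frac1{\beta'}\|\nabla\tilde F(w,v)-\nabla\tilde F(w,v')\|^2\le\langle\nabla_v\tilde F(w,v)-\nabla_v\tilde F(w,v'),v-v'\rangle\le\frac{2e}m-\lambda e^2.\tag{3}$$
The right side is at most $1/(\lambda m^2)$, and at most $4/m$ on the unit ball. Passing from $\tilde F$ to $\tilde F'$ adds $2/m$. The bound $2$ follows from the Lipschitz property. ∎

### B. The Proposed Algorithm

**Algorithm 1.** Input: $\beta',\lambda,p,T$ and a step size $\eta$. Set $w^0=0$ and $\sigma^2=9pT\Gamma^2\ell/\epsilon^2$.

For $t=0,\dots,T-1$:

1. **Client side:** Each client checks in independently with probability $p$. If it does, it solves (2) at $w^t$ and uploads $\nabla H(w^t;\mathcal D_i)+\mathcal N(0,\sigma^2I_d)$.
2. **PS side:** The PS divides the sum of the uploads by $pN$ to obtain $\hat g^t$. It projects $w^t-\eta\hat g^t$ onto the unit ball and broadcasts the result as $w^{t+1}$.

Output $\hat w=T^{-1}\sum_{t<T}w^t$.

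The private submodel is never transmitted or perturbed.

## IV. Minimax Analysis

For $\beta\ge1$ and $\rho\le1$, define
$$\Lambda(\lambda)=\min\Big\{\frac1\lambda,\sqrt{\frac\beta\lambda}\Big\},\qquad\lambda_*=\min\{\rho^{1/2},\ \beta^{1/3}\rho^{2/3}\},$$
$$\Phi=\min\Big\{\rho^{1/2},\ \ \beta^{1/3}\rho^{2/3},\ \ \nu,\ \ \nu\sqrt{\beta/m}\Big\}=\min\{\lambda_*,\ \rho\Lambda(1/m)\}.$$
The decreasing function $\Lambda$ is the gain of the lever, and $\lambda_*\in[\rho,1]$ solves $\lambda=\rho\Lambda(\lambda)$. Hence $\Phi=\lambda_*$ if $\lambda_*\ge1/m$, and $\Phi=\rho\Lambda(1/m)\le1/m$ otherwise.

### A. Privacy and Utility Guarantee

**Theorem 1.** *Let $\beta\in[1,\infty]$ and $\rho\le1$. For every $p\in(0,1]$, Algorithm 1 with $T=O((\ell+\Phi^{-2})/p)$ and suitable parameters is $(\epsilon,\delta)$-LDP and has excess empirical risk at most $C\sqrt\ell\,\Phi$.*

*If $d\ge m^2$, running it on half of each client's records and fitting $\hat v_i$ on the other half gives excess population risk at most $C\sqrt\ell\,(m^{-1/2}+\lambda_*)$.*

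*Proof:* See Appendix B. ∎

### B. Optimality for Convex Losses

**Theorem 2.** *Let $\beta\in[1,\infty]$, $\rho\le1$ and $d_\alpha\ge d\ge Cm^3$. Then*
$$c\,\Phi\le R_{\rm emp}\le C\sqrt\ell\,\Phi,\qquad c\,(m^{-1/2}+\lambda_*)\le R_{\rm pop}\le C\sqrt\ell\,(m^{-1/2}+\lambda_*).$$
*If $\lambda_*\le m^{-1/2}$, it suffices that $d_\alpha\ge d\ge Cm^2$.*

The proof uses two constructions, each with a coupling of strength $\lambda$ and gain $a$. In the first, individual records select the coupled coordinates of $w$.

**Proposition 1** (Hidden coordinates). *Let $n\le m$ and $b$ be positive integers with $d\ge2304\,nb$. Put $\lambda=\sqrt n/m$, and let $1\le a\le\min\{\sqrt b,\Lambda(\lambda)\}$. If $d_\alpha\ge\min\{d,\ C(d/b)\ln(2b)\}$, then*
$$R_{\rm emp}\ge c\min\{\lambda a/\sqrt b,\ \rho a\}.$$

*Proof:* See Appendix C. ∎

This bound never exceeds the statistical error $m^{-1/2}$. To pass that level, we couple the private submodel to a subspace that the client can estimate accurately but cannot disclose.

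**Proposition 2** (Hidden subspace). *There is a universal $c_0\in(0,1)$ with the following property. Suppose that $1\le a\le\Lambda(\lambda)$ and $m^{-1/2}\le\lambda\le c_0\rho a$. Suppose also that $d\ge Cm^2a^2$, $N\ge Ca^2$ and $d_\alpha\ge d/a^2$. Then $R_{\rm emp}\ge c\lambda$ and $R_{\rm pop}\ge c\lambda$.*

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* Theorem 1 gives the upper bounds.

Let $\lambda_0$ be the point of $[1/m,m^{-1/2}]$ nearest to $\lambda_*$. Apply Proposition 1 with $n=\lfloor m^2\lambda_0^2\rfloor$, $a=\Lambda(\lambda_0)$ and $b=\lceil a^2\rceil$. Then $\lambda_0/\sqrt2\le\lambda\le\lambda_0$ and $nb\le2m^2$. For $d\ge Cm^2$ we obtain
$$R_{\rm emp}\ge c\min\{\lambda_0,\rho\Lambda(\lambda_0)\}=c\min\{\Phi,m^{-1/2}\}.$$

Next, $R_{\rm pop}\ge cm^{-1/2}$ holds even without privacy. Take $f=z\langle e_1,v\rangle$, where $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt m)$, with an independent uniform sign for each client. By Pinsker's inequality, the two laws of a client's dataset are within total variation distance $1/2$. The excess risk is therefore at least $1/(8\sqrt m)$.

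These bounds settle the case $c_0\lambda_*<m^{-1/2}$. Otherwise, apply Proposition 2 with $\lambda=c_0\lambda_*$ and $a=\Lambda(\lambda_*)=\lambda_*/\rho$. Its conditions hold because $a^2\le\lambda_*^{-2}\le m$ and $N=d/(\rho m\epsilon)^2\ge da^2/m^2$. Both risks are then at least $c\lambda_*$. ∎

**Corollary 1** (Logarithmic private dimension). *Let $\beta=\infty$, $d\ge C$, $d_\alpha\ge C\ln d$ and $N\epsilon^2\ge d^2$. Then $R_{\rm emp}\ge c\rho\min\{m,\sqrt d\}$. In particular, $R_{\rm emp}\ge c\nu$ if $d\ge m^2$.*

*Proof:* Use Proposition 1 with $n=1$, $b=\lfloor d/2304\rfloor$ and $a=\min\{m,\sqrt b\}$, and note that $\nu\le d^{-1/2}$. ∎

### C. Optimality for Strongly Convex Objectives

Now remove the constraints and add $\frac\mu2(\|w\|^2+\|v\|^2)$ to each $F_i$. Let $R^\mu_{\rm emp}$ be the resulting minimax excess empirical risk.

**Theorem 3.** *Let $0<10\mu\le\beta<\infty$ and $\chi=\min\{\beta/\mu,\ m^2\}$. If $d_\alpha\ge d\ge C$ and $N\epsilon^2\ge\chi\max\{d,C\chi\}$, then*
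$$c\,\chi\,\frac{\rho^2}\mu\le R^\mu_{\rm emp}\le C\ell\,\chi\,\frac{\rho^2}\mu.$$

*Proof:* See Appendix E. ∎

**Remark 1** (Impact of model splitting). Perturbing the private gradients as well gives the standard bound $O(\sqrt\ell(\rho+\sqrt{d_\alpha}/(m\epsilon)))$. This is vacuous under the assumptions of Theorem 2, whereas Algorithm 1 still learns. By ignoring coordinates, the lower bounds extend to any fixed splitting ratio $d_\alpha:d_p$, with constants depending on the ratio.

**Remark 2** (Limits of subsampling amplification). Suppose each client samples one record per round, takes a noiseless gradient step in $v_i$, and uploads its noisy gradient in $w$. Accounting that considers only the current mini-batch, as in [1, Theorem 3], prescribes variance $\tilde O(T/(m\epsilon)^2)$. The usual SGD bound in the squared norm $\|w\|^2+N^{-1}\sum_i\|v_i\|^2$ then gives empirical risk $\tilde O(\rho)$ for large $T$. By Theorem 2, this protocol cannot be LDP in general. Such accounting therefore does not extend to a persistent, unperturbed private submodel.

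**Remark 3** (Scope). Theorem 2 needs some assumption on the dimension: for $N=1$ and $d_\alpha=d$, the bound in Remark 1 is already $O(\sqrt\ell\rho)$. We do not determine the exact rate below the stated thresholds. Our lower bounds concern a PS that sees individual messages, and do not cover secure aggregation.

## V. Conclusions

We determined the minimax accuracy of locally private split learning for high-dimensional convex models, and for strongly convex models with many clients. A private submodel has a privacy cost even though it is never sent. It changes the exponent of the convex rate and multiplies the strongly convex rate by the capped condition number. Regularized local refitting is optimal up to logarithmic factors at every check-in probability.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $Y'$ be the transcript after the record in question is resampled given $Z$. Let $P$ and $Q$ be the laws of $(Z,S,Y)$ and $(Z,S,Y')$, and put $h=\langle\Psi,S\rangle$. Under $Q$, the transcript is independent of $S$ given $Z$, and its joint law with $Z$ is unchanged. Hence $\mathbb E_Qh=0$ and $\mathbb E_Q|h|\le\kappa\,\mathbb E\|\Psi\|$. As measures,
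$$(P-Q)_+\le(e^\epsilon-1)Q+(P-e^\epsilon Q)_+,\qquad(Q-P)_+\le(1-e^{-\epsilon})Q+(e^{-\epsilon}Q-P)_+.$$
By privacy, both remainders have mass at most $\delta$. They are dominated by $P$ and $Q$, respectively. Integrate $h_+$ against the first inequality and $h_-$ against the second, and use Cauchy–Schwarz:
$$\mathbb E_Ph\le2\epsilon\,\mathbb E_Q|h|+\sqrt\delta\,\big(\|h\|_{L^2(P)}+\|h\|_{L^2(Q)}\big).$$
Both norms are at most $\|\Psi\|_{L^4}\|S\|_{L^4}$. ∎

*Lemma 2.* Given the past, each message depends on one party's variables only. By induction on the messages, the clients' local variables remain independent given $(Y,\theta)$. For $i\ne j$, this gives $\mathbb E\langle U_i,U_j\rangle=\mathbb E\langle S_i,S_j\rangle=0$. Since $\mathbb E\langle\hat w,\sum_iS_i\rangle=\mathbb E\langle\hat w,\sum_iU_i\rangle$, Cauchy–Schwarz completes the proof. ∎

## Appendix B: Proof of Theorem 1

Given a target $\tau\le1$, take
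$$\beta'=\min\{\beta,1/\tau\},\qquad T=\Big\lceil\frac{\max\{3\ell,2/\tau^2\}}{p}\Big\rceil,\qquad\eta=\frac1{\tau\sqrt\ell\,T}\le\frac{p\tau}2.$$

*Privacy.* A client checks in more than $2pT$ times with probability at most $e^{-pT/3}\le\delta/2$. Condition on a schedule with at most $2pT$ check-ins. The client's uploads are then adaptive Gaussian mechanisms of sensitivity $\Gamma$. By [17], their composition is $(x+2\sqrt{x\ell},\delta/2)$-DP, where $x=pT\Gamma^2/\sigma^2=\epsilon^2/(9\ell)$. The first parameter is at most $\epsilon$.

*Empirical risk.* Take $\tau=\Phi$. If $\Phi=\lambda_*$, set $\lambda=\tau$, and Lemma 3 gives $\nu\Gamma\le3\rho\Lambda(\tau)=3\tau$. Otherwise set $\lambda=0$, and it gives $\nu\Gamma\le4\nu\min\{1,\sqrt{\beta/m}\}=4\tau$.

Let $\bar H=N^{-1}\sum_iH(\cdot;\mathcal D_i)$. The estimate $\hat g^t$ is unbiased for $\nabla\bar H(w^t)$, and $\mathbb E\|\hat g^t\|^2\le1+(1+d\sigma^2)/(pN)$. The projected SGD bound yields
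$$\mathbb E\,\bar H(\hat w)-\min\bar H\le\frac1{2\eta T}+\frac\eta p+\frac92\eta T\ell\nu^2\Gamma^2\le C\sqrt\ell\,\tau.\tag{4}$$
Smoothing and regularization add at most $\tau$.

*Population risk.* The case $m=1$ is trivial. Otherwise take $\lambda=\tau=\max\{\lambda_*,m^{-1/2}\}$. Let $\mathcal D_i$ and $\mathcal D_i'$ now be disjoint samples of size $\lfloor m/2\rfloor$. Run the algorithm on the former, and obtain $\hat v_i$ by solving (2) at $\hat w$ on the latter. Since $\nu\Gamma\le C\tau$, (4) still holds.

By (3), one record moves $\hat v_i$ by at most $C/(\lambda m)\le C\tau$. Exchanging a held-out record with a fresh one, as in [18], gives
$$\mathbb E\,L_i(\hat w,\hat v_i)\le\mathbb E\,H(\hat w;\mathcal D_i')+C\tau.$$

Next, following [19], run the algorithm with $\mathcal D_i'$ in place of $\mathcal D_i$, using the same check-ins and noise. Each gradient step is nonexpansive because $\eta\beta'/p\le2$. The two runs separate by at most $2\eta/(pN)$ at each check-in of client $i$. Their outputs thus differ by at most $2\eta T/N$ in expectation. By symmetry and the Lipschitz property,
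$$\mathbb E\,H(\hat w;\mathcal D_i')\le\mathbb E\,H(\hat w;\mathcal D_i)+2/(\tau N).$$
The last term is at most $2\tau$, since $\tau\ge\rho\ge N^{-1/2}$ when $d\ge m^2$. Finally, $\mathbb E\min\bar H$ is at most the optimal population risk plus $\lambda/2$. Averaging over $i$ and applying (4) completes the proof. ∎

## Appendix C: Proof of Proposition 1

Discard fewer than half of the coordinates so that $nb$ divides $d$. This preserves (1) and $d\ge2304\,nb$, and changes $\nu$ by a constant factor.

Partition the coordinates into $h=d/b$ groups of size $b$, and assign $h/n$ groups to each of $n$ *slots*. A *pattern* is a vector $X\in\{0,\pm1\}^d$ with exactly one nonzero entry in each group. Write $\zeta(X)=X/\sqrt h$, which is a unit vector.

Client $i$ has a pattern $X_i$. For $r\le n$, its $r$-th record encodes the restriction of $X_i$ to slot $r$. Its other records are fixed. Put $\bar\zeta=N^{-1}\sum_i\zeta(X_i)$.

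**Lemma 4.** *There is a joint distribution of the patterns and a vector $u\in\{\pm d^{-1/2}\}^d$ such that $\omega=\mathbb E\langle\bar\zeta,u\rangle$ satisfies*
$$c\min\{b^{-1/2},\ \nu n^{-1/2}\}\le\omega\le\nu,$$
*and every LDP protocol satisfies $\mathbb E\langle\bar\zeta,\hat w\rangle\le\frac\omega2\|\hat w\|_{L^2}$.*

*Proof:* Put $W=\max\{b,576\,n/\nu^2\}$ and $B=W/b\ge1$. Draw the $\theta_j$ independently with density proportional to $(1-t^2)^{B-1}$ on $(-1,1)$. Independently for each client and group, choose a uniform coordinate $j$ of the group and give it a random sign of mean $\theta_j$. Thus $\mathbb E[X_i|\theta]=\theta/b$.

Let $u=\operatorname{sign}(\theta)/\sqrt d$, so that $\omega=\mathbb E|\theta_1|/\sqrt b$. We have $\mathbb E\theta_1^2=1/(2B+1)$ and $\mathbb E\theta_1^4\le3(\mathbb E\theta_1^2)^2$. Hölder's inequality gives $1/(3\sqrt W)\le\omega\le1/\sqrt W$, which implies the stated bounds on $\omega$.

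Define $S_i$ by $S_{ij}=X_{ij}-|X_{ij}|\theta_j$, and put $S_i'=X_i-\theta/b$. The posterior mean of $\theta_j$ given all patterns is $\sum_iX_{ij}/(2B+\sum_i|X_{ij}|)$. Therefore $2B\,\mathbb E\langle\hat w,\theta\rangle=\mathbb E\langle\hat w,\sum_iS_i\rangle$, and
$$\sqrt h\;\mathbb E\langle\bar\zeta,\hat w\rangle=\frac1{2W}\mathbb E\Big\langle\hat w,\sum_iS_i\Big\rangle+\frac1N\mathbb E\Big\langle\hat w,\sum_iS_i'\Big\rangle.\tag{5}$$

Given $\theta$, the restriction of $S_i$ to a slot depends on one record. It is centered, has covariance at most $I/b$, and has norm at most $2\sqrt{h/n}$. Let $U=\mathbb E[S_i|Y,\theta]$ and $J=\mathbb E\|U\|^2=\mathbb E\langle U,S_i\rangle$. Apply Lemma 1 in each slot and sum:
$$J\le2\epsilon\sqrt{nJ/b}+8h\sqrt\delta\le2\epsilon\sqrt{nJ/b}+8\epsilon^2n/b.$$
Hence $\sqrt J\le4\epsilon\sqrt{n/b}$. The same argument applies to $S_i'$. By Lemma 2 and (5),
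$$\mathbb E\langle\bar\zeta,\hat w\rangle\le\Big(\frac{2\sqrt n}{\nu W}+\frac{4\sqrt n}{\nu N}\Big)\|\hat w\|_{L^2}.$$
Each term in parentheses is at most $1/(12\sqrt W)$. For the first, this follows from the definition of $W$. For the second, we need $48\sqrt{nW}\le\nu N$. If $W=b$, use $\nu N\ge\sqrt d\ge48\sqrt{nb}$. Otherwise use $\nu^2N\ge d\ge1152\,n$. ∎

We now build a loss whose profile follows $-\langle\zeta(X),w\rangle$. Assign unit vectors with pairwise inner products at most $1/2$ to the $2b$ possible values of a group. Such vectors exist in dimension $\min\{b,C\ln(2b)\}$: take signed basis vectors, or normalized random sign vectors.

Let $\pi(X)$ be the concatenation of the $h$ vectors of a pattern, divided by $\sqrt h$. It is a unit vector in $\mathbb R^{d_\alpha}$. Let $\mathcal K$ be the convex hull of all points $(-\zeta(X),\pi(X))$, and define
$$\varphi(x,v)=\max_{y\in\mathcal K}\Big\{\langle y,(x,v)\rangle-\frac{\|y\|^2}{20}\Big\}.$$
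This function is convex, $10$-smooth, and $1$-Lipschitz in each argument.

**Lemma 5.** *For every pattern $X$,*
$$\varphi(x,v)\ge-\langle\zeta(X),x\rangle+\langle\pi(X),v\rangle-\tfrac1{10}.$$
*Equality holds if $v=\pi(X)$ and $\|x\|_\infty\le1/(8\sqrt h)$.*

*Proof:* Write $\zeta=\zeta(X)$ and $\pi=\pi(X)$. The choice $y=(-\zeta,\pi)$ gives the inequality. At $v=\pi$, this choice is optimal if every other pattern, with vectors $\zeta',\pi'$, satisfies
$$-\langle\zeta'-\zeta,\ x+\zeta/10\rangle+\tfrac9{10}\big(\langle\pi',\pi\rangle-1\big)\le0.$$
Suppose the two patterns differ in $D$ groups. Then $\|\zeta'-\zeta\|_1=2D/\sqrt h$, so the first term is at most $\frac{2D}h(\frac18+\frac1{10})=\frac{9D}{20h}$. The second term is at most $-\frac{9D}{20h}$. ∎

For $r\le n$, let $z_{i,r}$ be $\sqrt n$ times the part of $\pi(X_i)$ belonging to slot $r$. This is a unit vector. Let the other records be $0$, so that the mean record is $\lambda\pi(X_i)$. Take
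$$f(w,v;z)=\lambda\,\varphi(aw/8,\,v)-\langle z,v\rangle.$$
Since $1\le a\le\Lambda(\lambda)$, the loss $f/10$ is $1$-Lipschitz and $\beta$-smooth. By Lemma 5, the profile of $f$ satisfies
$$G(w)\ge-\frac{\lambda a}8\langle\bar\zeta,w\rangle-\frac\lambda{10}.$$
Equality holds at $w=u$, because $a\le\sqrt b$. By Lemma 4, $\mathbb E[G(\hat w)-G(u)]\ge\lambda a\omega/16$. Since $\lambda\nu/\sqrt n=\rho$, the proposition follows. ∎

## Appendix D: Proof of Proposition 2

*Step 1: The instance.* Put $k=\lfloor d/a^2\rfloor$ and $\gamma=1/100$. We use $k$ private coordinates. By assumption, $k/m^2$ exceeds a large constant.

Draw $\theta\sim\mathcal N(0,I_d/d)$. For each client, draw $A,E_1,\dots,E_m\in\mathbb R^{k\times d}$ and $g,g_1,\dots,g_m\in\mathbb R^k$, all with independent standard Gaussian entries. A superscript $(i)$ names the client when needed. The client's records are $(A_r,x_r)$, where
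$$\xi=A\theta+g,\qquad A_r=A+\gamma E_r,\qquad x_r=\lambda\xi+g_r.$$
Its population distribution is the law of a record given $(A,\xi)$. With $\psi(y)=\sqrt{\gamma^2+\|y\|^2}$, let
$$f(w,v;A_r,x_r)=\lambda\,\psi\Big(\frac{A_rw}{\sqrt k}-v\Big)-\frac{\langle x_r,v\rangle}{4\sqrt k}.$$

If $\|A_r\|_{\rm op}\le6\sqrt d$ and $\|x_r\|\le4\sqrt k$, this convex loss is $C$-Lipschitz and $C\beta$-smooth, because $d/k\le2a^2$ and $a\le\Lambda(\lambda)$. We obtain an admissible loss by setting it to zero on all other records and dividing by $C$.

The other records have probability at most $Ce^{-ck}$, and the supremum of $|f|$ over the unit balls has bounded second moment. Truncation therefore changes each expected risk by at most $Ce^{-ck}$, and we analyze $f$ itself. Since $\lambda\ge m^{-1/2}$ and $k/m^2$ is large, all errors of order $e^{-ck}$ in this proof sum to at most $\lambda/100$.

*Step 2: The information in one client's messages.* Fix $\theta$ and a client, and take all expectations in this step given $\theta$. Put
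$$U=\mathbb E[A^\top g\,|\,Y,\theta],\qquad J=\mathbb E\|U\|^2,\qquad K=\mathbb E\|AU\|^2,\qquad J_0=k(\lambda m\epsilon)^2.$$
Note that $J_0\ge km\epsilon^2$. We claim that
$$J\le C(1+\|\theta\|)^2J_0.\tag{6}$$

Given the records, $Y$ is independent of $(A,g)$. We may therefore integrate by parts in $g$ or $A$ with the records and $Y$ held fixed. The corresponding gradients of the log joint density are
$$-g+\lambda\sum_rg_r\qquad\text{and}\qquad-A+\frac1\gamma\sum_rE_r+\lambda\sum_rg_r\theta^\top.$$
Test the first against $AU$, which does not depend on $g$. Test the second against $AUU^\top$, whose divergence in $A$ is $k\|U\|^2$. Since $J=\mathbb E\langle AU,g\rangle$, we obtain
$$J=\lambda\sum_r\mathbb E\langle AU,g_r\rangle,\tag{7}$$
$$K=kJ+\frac1\gamma\sum_r\mathbb E\langle AUU^\top,E_r\rangle+\lambda\sum_r\mathbb E\big\langle\langle\theta,U\rangle AU,\ g_r\big\rangle.\tag{8}$$

Apply Lemma 1 to each summand, with $\kappa=1$ and with $Z$ consisting of the pairs $(A,g)$ of all clients. For each fixed $q$, Jensen's inequality gives $\|U\|_{L^q}\le\|A^\top g\|_{L^q}\le C\sqrt{kd}$. The $L^q$ norms of $\|A\|_{\rm op}$, $E_r$ and $g_r$ are at most $C\sqrt d$, $C\sqrt{kd}$ and $C\sqrt k$, respectively.

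By Hölder's inequality and (1), the terms containing $\delta$ contribute at most $Cm\sqrt\delta\,kd\le CJ_0$ to (7). They contribute at most
$$C(1+\|\theta\|)\,m\sqrt\delta\,k^{3/2}d^2\le C(1+\|\theta\|)\,kJ_0$$
to (8). Using $\mathbb E\big[\|U\|\|AU\|\big]\le\sqrt{JK}$, we get
$$J\le2\lambda m\epsilon\sqrt K+CJ_0,\qquad K\le kJ+C(1+\|\theta\|)\big(m\epsilon\sqrt{JK}+kJ_0\big).$$

Since $m\epsilon\le\sqrt k$, the second inequality gives $K\le C(1+\|\theta\|)^2k(J+J_0)$. In other words, $A$ stretches $U$ by about $\sqrt k$, as it would an independent vector, although $\|A\|_{\rm op}$ is about $\sqrt d$. Substituting into the first inequality gives $J\le C(1+\|\theta\|)\sqrt{J_0(J+J_0)}$, which proves (6).

*Step 3: The output is nearly uncorrelated with $\theta$.* Integrate by parts in $\theta$, with all $A^{(i)}$, all $\xi^{(i)}$ and $Y$ held fixed. This gives
$$d\;\mathbb E\langle\hat w,\theta\rangle=\mathbb E\Big\langle\hat w,\sum_iA^{(i)\top}g^{(i)}\Big\rangle.$$
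By Lemma 2 and (6),
$$\mathbb E\langle\hat w,\theta\rangle\le\frac{C\sqrt{NJ_0}}d\le\frac{C\lambda}{\rho a}\le Cc_0.\tag{9}$$

*Step 4: The excess risk.* For the empirical risk, put $M=\sum_rA_r/(m\sqrt k)$ and $y=\sum_rx_r/(4\lambda m\sqrt k)$. For the population risk, put $M=A/\sqrt k$ and $y=\xi/(4\sqrt k)$. In both cases, $\|y\|\le1$ except with probability $Ce^{-ck}$, because $m\lambda^2\ge1$. When $\|y\|\le1$, Jensen's inequality bounds the client's risk at any $(w,v)$ from below by
$$\lambda\|Mw-v\|-\lambda\langle y,v\rangle\ge-\lambda\langle M^\top y,w\rangle.$$
On the complementary event, this bound fails by at most $\lambda\|y\|(\|M\|_{\rm op}+1)$, which contributes $Ce^{-ck}$ in expectation.

Given $\theta$, the vectors $M^\top y$ are independent across clients and have mean $\theta/4$. Also $\mathbb E\|M^\top y\|^2\le Ca^2$. Up to the exponentially small errors, the protocol's expected risk is therefore at least
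$$-\lambda\Big(\frac14\mathbb E\langle\hat w,\theta\rangle+\frac{Ca}{\sqrt N}\Big)\ge-\frac\lambda{100}.$$
Here we used (9), with $c_0$ small and $N/a^2$ large.

Compare this with $w^\circ=\theta/(2\|\theta\|)$ and $v^\circ=Aw^\circ/\sqrt k$. Replace $v^\circ$ by $0$ if it leaves the unit ball, which has probability at most $e^{-ck}$. These points depend only on $(\theta,A)$, so their expected empirical and population risks agree. Up to the same errors, both are at most
$$\lambda\Big(\frac{3\gamma}2-\frac{\mathbb E\|\theta\|}8\Big)\le-0.08\,\lambda.$$
The expected excess risk is thus at least $0.06\,\lambda$ before the loss is divided by $C$. ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* Use the uploads of Algorithm 1 with $\beta'=\beta$ and $\lambda=\mu$. By Lemma 3, we may take $\Gamma\le3\sqrt\chi/m$. Privacy follows as in Appendix B.

The PS minimizes $\bar H(w)+\frac\mu2\|w\|^2$ over the ball of radius $1/\mu$, which contains the minimizer. For a $\mu$-strongly convex objective whose gradient estimates have second moment at most $V$, projected SGD with steps $2/(\mu(t+1))$ and linearly weighted averaging has error at most $2V/(\mu(T+1))$ [20]. Here $V\le4+(1+d\sigma^2)/(pN)$. For large $T$, the error is at most $C\ell\nu^2\Gamma^2/\mu\le C\ell\chi\rho^2/\mu$.

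*Lower bound.* Use the construction of Appendix C with
$$n=1,\qquad a^2=\min\{\beta/(10\mu),\ m^2\},\qquad b=\lceil a^4\nu^2\rceil.$$
Then $\max\{1,\chi/10\}\le a^2\le\chi$. The assumptions give $a\nu\le1$ and $d\ge2304\,b$. Hence $b\nu^2\le2$, and Lemma 4 gives $c\nu\le\omega\le\nu$.

Let one record of client $i$ be $\pi(X_i)$ and let the others be $0$. With $\lambda=1/(4m)$ and $s=\lambda/\mu$, take
$$f(w,v;z)=\lambda s\,\varphi\Big(\frac{aw}{8s},\frac vs\Big)-\frac12\langle z,v\rangle.$$
This loss is $1$-Lipschitz, and its smoothness is at most $10\mu a^2\le\beta$. Put $\kappa=\lambda a/8$. By Lemma 5, the regularized objective of client $i$ is at least
$$-\kappa\langle\zeta(X_i),w\rangle+\frac\mu2\|w\|^2-\lambda\langle\pi(X_i),v\rangle+\frac\mu2\|v\|^2-\frac{\lambda s}{10}.$$
This expression is minimized at $v=s\pi(X_i)$. At that point the bound is exact whenever $\|w\|_\infty\le s\sqrt{b/d}/a$.

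The point $w^\circ=(\kappa\omega/\mu)u$ meets this condition, since $a^2\omega\le\sqrt b$. Up to a common additive constant, its expected objective is $-\kappa^2\omega^2/(2\mu)$. By Lemma 4, the protocol's expected objective is at least
$$-\frac{\kappa\omega}2\|\hat w\|_{L^2}+\frac\mu2\|\hat w\|_{L^2}^2\ge-\frac{\kappa^2\omega^2}{8\mu}.$$
The difference is at least $c\,a^2\nu^2/(m^2\mu)\ge c\chi\rho^2/\mu$. ∎
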